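\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bs}{\boldsymbol}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\bmu}{\bs{\mu}}
\newcommand{\ps}{p_{s-err}}
\newcommand{\pid}{p^{id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{conj}{Conjecture}

\begin{document}

\title{Quantifying the Computational Cost of Linearity in Strong-Adversarial-Robust Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strong-adversarial example is an input perturbed by a large amount overall but by little along the signal direction.
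For Gaussian mixture data the best defense is a linear classifier, and human knowledge of the signal has been used to learn its weights.
We ask whether anything is lost by requiring the learned classifier to be linear.
Suppose the signal is known to be an $N\times N$ image of bounded rank on $k$ rows and $k$ columns, and the perturbation amount $\varepsilon$ is comparable to the norm of the noise.
We construct a polynomial-time nonlinear classifier that is robust at the information-theoretically optimal sample size, of order $k\varepsilon^2\log N$.
Under the planted clique conjecture, learning a robust linear classifier in polynomial time takes nearly $\min(k^2,N)\varepsilon^2$ samples.
Under the same conjecture we determine the exponent of the polynomial-time sample size for smaller perturbations too, and find a range in which it does not grow with $\varepsilon$.
The defense rests on a result of separate interest: the inner products of the signal with all vectors, including adversarial ones, can be estimated efficiently at the optimal uniform rate, even when the signal itself cannot.
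\end{abstract}

\section{Introduction}

Accurate classifiers can be fooled by perturbations that a human would ignore \citep{Szegedy}.
Much of the theory of this phenomenon has been developed for a mixture of two Gaussian classes with means $\pm\bmu$ in $\mathbb{R}^d$.
In that model \citet{ShiDing} pointed out that a large perturbation along $\bmu$ really does change the class.
They defined \emph{strong-adversarial} examples by bounding this component separately, and argued that the overall perturbation amount $\varepsilon$ should be of order $\sqrt d$.
Their formulas show that a linear classifier is robust only if its angle to $\bmu$ is $O(1/\varepsilon)$.
A standard support vector machine missed this target in their experiments, while one that used human knowledge, in the form of sparsity, came close to it.

This raises a question about how such knowledge should be used.
Is it enough to spend it on a better weight vector, or can a nonlinear classifier do more with the same knowledge and the same data?
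There are two reasons to expect no gain.
The ideal classifier is linear.
Moreover, as we will see, any robust classifier determines a signal of given length up to an error $O(1/\varepsilon)$, so learning one is statistically as hard as estimating a good weight vector.

In this paper, we show that the gain can nevertheless be a power of the dimension once running time is counted.
We study the knowledge that the signal is a low-rank image on few rows and columns.
Estimating such a signal at the optimal rate is believed to be computationally intractable.
A classifier, however, only needs the inner product of the signal with the input in front of it.
To exploit a part of the signal that training has missed, an attacker must place energy on that part, and this tells the classifier where to look in its training data.
We turn this observation into a classifier that recomputes its weights for each input.
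It runs in polynomial time, resists attackers with full information and unlimited computing power, and for $\varepsilon$ of order $\sqrt d$ needs the optimal number of samples up to a constant factor.
These statements are unconditional.
Under the planted clique conjecture, efficient linear learners need more samples by a factor of up to $d^{1/4-o(1)}$.
We also find how large $\varepsilon$ must be for this advantage to appear.

Section~\ref{sec:theo} constructs the classifier and gives matching upper and lower bounds on the sample sizes.
Section~\ref{sec:case} works through an example.
Section~\ref{sec:dis} compares the results with earlier work.
The Appendix contains the remaining proofs and an extension to low-rank tensors.

\section{Sample Size Analysis of Linear and Nonlinear Classifiers on Gaussian Mixture Data}\label{sec:theo}

We begin by defining the learning problem and relating it to estimation.
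We then construct weights that depend on the input, and use them to bound the strong-adversarial-error rate.

\subsection{Definition of Strong-Adversarial-Robust Learning}\label{sec:def}

A data point is $\bs x=y\bmu+\bs z$, where the label $y$ is uniform on $\{\pm1\}$ and $\bs z\sim\Nor(\bs 0,\bs I_d)$ is independent of $y$.
The signal direction is $\bmu_0=\bmu/\norm{\bmu}$.
We view vectors as $N\times N$ images, so $d=N^2$, and assume $N\ge3$.
The dot product and $\norm{\cdot}$ are Euclidean, $\norm{\cdot}_{op}$ and $\norm{\cdot}_*$ are the operator and nuclear norms, and $\Phi$ is the standard Gaussian distribution function.
We set $\sgn(0)=-1$.
The following is the error rate of \citet{ShiDing}, written for an arbitrary classifier.

\begin{defi}
Let $D_{\varepsilon,\delta}=\{\bs v:\norm{\bs v}\le\varepsilon,\ |\bs v\cdot\bmu_0|\le\delta\}$.
The strong-adversarial-error rate of a Borel classifier $C:\mathbb{R}^d\to\{\pm1\}$ is
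\[
\ps(C;\bmu)=pr\big[C(\bs x+\bs v)\ne y\text{ for some }\bs v\in D_{\varepsilon,\delta}\big].
\]
\end{defi}

Throughout, $m>\delta\ge0$ are constants, $\norm{\bmu}\ge m$ and $\varepsilon\ge\max(m,1)$.
The Bayes classifier $\sgn(\bmu\cdot\bs x)$ has the ideal rate $\pid=\Phi(\delta-\norm{\bmu})$.
No classifier does better, because the perturbation $-y\delta\bmu_0$ produces a mixture whose Bayes error is $\pid$.

Human knowledge is a set known to contain $\bmu$.
Fix an integer $r\ge2$ and let
\[
\mathcal{M}_k=\{\bmu\in\mathbb{R}^{N\times N}:\ \norm{\bmu}\ge m,\ \mathrm{rank}(\bmu)\le r,\ \text{at most $k$ rows and at most $k$ columns are nonzero}\}.
\]
The positions of the nonzero rows and columns are unknown.
Fix also a tolerance $\alpha>0$ such that $\bar p=\Phi(\delta-m)+\alpha<1/2$.

\begin{defi}
A learner maps $n$ independent clean labeled data points, and possibly random coins, to a classifier $\hat C$.
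It \emph{succeeds} on a set $\mathcal{M}$ if $\E\,\ps(\hat C;\bmu)\le\pid+\alpha$ for all $\bmu\in\mathcal{M}$.
It is \emph{linear} if it outputs $(\bs w,b)$ with $\hat C(\bs x)=\sgn(\bs w\cdot\bs x+b)$.
It is \emph{efficient} if both training and the evaluation of $\hat C$ take time polynomial in $n$ and $d$.\footnote{We count operations on real numbers and allow Gaussian sampling and singular value decompositions (SVD). Conjecture~\ref{conj:pc} is understood in the same model. Ties in sorting and in the SVD are broken by a fixed rule.}
\end{defi}

In asymptotic statements $N\to\infty$, and success means success for all large $N$.
The next lemma connects robustness with estimation.
Parts (b) and (c) are forms of the rate formula of \citet{ShiDing}.
All four parts are proved in Appendix~\ref{app:basic}.

\begin{lem}\label{lem:basic}
\begin{itemize}
\item[(a)] Let $\psi:\mathbb{R}^d\to\mathbb{R}$. Suppose that, with probability at least $1-\zeta$ over the test point, $|\psi(\bs x+\bs v)-\bmu\cdot(\bs x+\bs v)|\le t\norm{\bmu}$ for all $\norm{\bs v}\le\varepsilon$. Then $\ps(\sgn\,\psi;\bmu)\le\pid+t+\zeta$.
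\item[(b)] The classifier $\sgn(\bs w\cdot\bs x)$ has $\ps\le\pid+2\varepsilon\norm{\bs w-\bmu}/m$.
\item[(c)] Suppose that $\bs w=\bs 0$, or that the angle $\theta$ between $\bs w$ and $\bmu$ satisfies $\varepsilon\sin\theta\ge\norm{\bmu}$. Then $\sgn(\bs w\cdot\bs x+b)$ has $\ps\ge1/2$ for every $b$.
\item[(d)] If $\norm{\bmu}=\norm{\bmu'}=M$ and $\norm{\bmu-\bmu'}\ge2M^2/\varepsilon$, then $\ps(C;\bmu)+\ps(C;\bmu')\ge1$ for every classifier $C$.
\end{itemize}
\end{lem}

By part (d), the signals of length $M$ on which a given classifier has rate below $1/2$ form a set of diameter at most $2M^2/\varepsilon$.
By part (b), any point of that set is a good weight vector for all of them, once the perturbation amount is reduced by a constant factor.
What the lemma does not provide is an efficient way to find such a point.

\subsection{The Input-Dependent Weights}\label{sec:weights}

We use the training data only through
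\[
\bs Y=\frac1n\sum_{i=1}^ny_i\bs x_i=\bmu+\bs W,
\]
where $\bs W$ has independent $\Nor(0,1/n)$ entries.
Put $\tau=5\sqrt{(\log N)/n}$.
Let $\mathcal{E}$ be the event that $\norm{\bs W}_{op}\le3\sqrt{N/n}$ and
\begin{equation}\label{eq:event}
\norm{\bs W_{S\times T}}_{op}\le\tau\sqrt{\max(|S|,|T|)}\qquad\text{for all sets $S$ of rows and $T$ of columns.}
\end{equation}
A $K\times K$ standard Gaussian matrix has operator norm above $2\sqrt K+t$ with probability at most $e^{-t^2/2}$ \citep{DS}.
Take $t=\sqrt{6K\log N}$, and sum over $K$ and over the at most $N^{2K}$ square submatrices of side $K$.
This shows that \eqref{eq:event} fails with probability at most $\sum_{K\ge1}N^{-K}\le2/N$.
Hence $pr[\mathcal{E}]\ge1-2/N-e^{-N/2}\ge1-3/N$.

We also need a standard fact.
Let $\bs X$ have rank at most $r$, and let $\bs A$ be the rank-$r$ truncated SVD of $\bs X+\bs Z$.
Then $\norm{\bs A-(\bs X+\bs Z)}_{op}\le\norm{\bs Z}_{op}$, so $\bs A-\bs X$ has operator norm at most $2\norm{\bs Z}_{op}$ and rank at most $2r$.
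Therefore
\begin{equation}\label{eq:svd}
\norm{\bs A-\bs X}\le2\sqrt{2r}\norm{\bs Z}_{op},\qquad\norm{\bs A-\bs X}_*\le4r\norm{\bs Z}_{op}.
\end{equation}

Given any image $\bs u$, we construct a weight matrix $\bs w(\bs u)$ in three steps.

\begin{enumerate}
\item \emph{Sort.}
Order the rows by decreasing norm of the corresponding row of $\bs u$.
For $0\le j\le\log_2N$, let $R_j$ be the set of rows whose position in this order lies in $[2^j,2^{j+1})$.
Define sets of columns $Q_j$ in the same way.
The rectangles
\[
H_j=R_j\times(Q_0\cup\dots\cup Q_j),\qquad V_j=(R_0\cup\dots\cup R_{j-1})\times Q_j
\]
partition the image, with $V_0$ empty.

\item \emph{Truncate.}
On each rectangle, compute the rank-$r$ truncated SVD $\bs A$ of the corresponding submatrix of $\bs Y$.

\item \emph{Shrink.}
Let $\Delta_j=4\tau\sqrt{r2^j}$.
On $H_j$, let $\bs w(\bs u)$ minimize the sum of row norms among all matrices within Euclidean distance $\Delta_j$ of $\bs A$.
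On $V_j$, do the same with column norms.
\end{enumerate}

The minimizer in the last step is explicit.
It is zero if $\norm{\bs A}\le\Delta_j$.
Otherwise every row (or column) is shortened by a common amount, stopping at zero, so that the total change has norm $\Delta_j$.
The sides of the rectangles grow geometrically, so the construction takes $O(N^3)$ operations.
It does not use $k$.

Let $\rho_1\ge\dots\ge\rho_N$ be the row norms of $\bs u$, and let $k_j$ be the number of nonzero rows of $\bmu$ in $R_j$.
The contribution of one rectangle is bounded in the following lemma, proved in Appendix~\ref{app:rect}.

\begin{lem}\label{lem:rect}
On the event $\mathcal{E}$, for every $\bs u$ and every $j$,
\[
\big|(\bs w(\bs u)-\bmu)_{H_j}\cdot\bs u_{H_j}\big|\le16\tau\sqrt{rk_j}\;2^{j/2}\rho_{2^j}.
\]
The same bound holds on $V_j$, with $k_j$ and $\rho_{2^j}$ defined from columns.
\end{lem}

The factor $2^{j/2}$ is the price of using the SVD on a large rectangle.
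It is offset by the decay of the sorted norms.
For $j\ge1$ we have $2^{j-1}\rho_{2^j}^2\le\sum_{2^{j-1}<i\le2^j}\rho_i^2$, and so $\sum_{j\ge0}2^j\rho_{2^j}^2\le2\norm{\bs u}^2$.
Since $\sum_jk_j\le k$, the Cauchy--Schwarz inequality gives
\[
\sum_j\sqrt{k_j}\;2^{j/2}\rho_{2^j}\le\sqrt{2k}\norm{\bs u}.
\]
The rectangles $H_j$ together contribute at most $16\tau\sqrt{2rk}\norm{\bs u}$, and so do the rectangles $V_j$.
As $32\sqrt2\cdot5<230$, we have proved the following theorem.

\begin{thm}\label{thm:oracle}
Let $\bmu\in\mathcal{M}_k$. On the event $\mathcal{E}$, which has probability at least $1-3/N$,
\begin{equation}\label{eq:oracle}
\big|\bs w(\bs u)\cdot\bs u-\bmu\cdot\bs u\big|\le230\sqrt{\frac{rk\log N}{n}}\,\norm{\bs u}\qquad\text{for all }\bs u\in\mathbb{R}^{N\times N}.
\end{equation}
\end{thm}

The bound is simultaneous in $\bs u$, so $\bs u$ may depend on $\bmu$ and on the training data.
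For a constant weight matrix $\bs w$, inequality \eqref{eq:oracle} would say that $\norm{\bs w-\bmu}=O(\sqrt{k(\log N)/n})$.
We show next that exhaustive search achieves this accuracy and that, under the planted clique conjecture, efficient estimators do not.

\subsection{Strong-Adversarial Rates and Sample Sizes}\label{sec:rates}

Write $\kappa=\min(k^2,N)$.

\paragraph{Linear Classifiers}
Let $\hat{\bmu}$ be closest to $\bs Y$ among the matrices of rank at most $r$ with at most $k$ nonzero rows and at most $k$ nonzero columns.
It can be found by trying all supports.
The error $\bs h=\hat{\bmu}-\bmu$ has rank at most $2r$ and lies in at most $2k$ rows and $2k$ columns.
On $\mathcal{E}$ it satisfies $\norm{\bs h}^2\le2\bs W\cdot\bs h\le2\tau\sqrt{2k}\sqrt{2r}\norm{\bs h}$.

An efficient estimator $\tilde{\bmu}$ is obtained as follows.
If $k^2\le N$, set to zero the entries of $\bs Y$ of absolute value at most $\tau$.
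On $\mathcal{E}$ all entries of $\bs W$ are at most $\tau$ in absolute value.
Then $\tilde{\bmu}-\bmu$ has at most $k^2$ nonzero entries, each at most $2\tau$ in absolute value.
If $k^2>N$, let $\tilde{\bmu}$ be the rank-$r$ truncated SVD of $\bs Y$ and use \eqref{eq:svd}.
In summary, on $\mathcal{E}$,
\begin{equation}\label{eq:est}
\norm{\hat{\bmu}-\bmu}\le20\sqrt{\frac{rk\log N}{n}},\qquad\norm{\tilde{\bmu}-\bmu}\le10\sqrt{\frac{r\kappa\log N}{n}}.
\end{equation}
By Lemma~\ref{lem:basic}(b), a linear learner succeeds with $O(k\varepsilon^2\log N)$ samples, and an efficient linear learner succeeds with $O(\kappa\varepsilon^2\log N)$ samples.

\paragraph{The Nonlinear Classifier}
When $\varepsilon$ is of order $\sqrt d$, one can apply Theorem~\ref{thm:oracle} to the whole input.
To cover smaller $\varepsilon$ as well, we first split off the part of the input that noise could explain.
Define the convex set
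\[
\mathcal{B}=\begin{cases}\{\bs X:\max_{i,j}|X_{ij}|\le\sqrt{6\log N}\},&k^2\le N,\\[2pt]\{\bs X:\norm{\bs X}_{op}\le3\sqrt N\},&k^2>N.\end{cases}
\]
In both cases $pr[\bs z\notin\mathcal{B}]\le2/N$.
The Euclidean projection $\Pi$ onto $\mathcal{B}$ clips the entries in the first case and the singular values in the second.
For an input $\bs x'$, our classifier is
\begin{equation}\label{eq:classifier}
\hat C(\bs x')=\sgn\,\psi(\bs x'),\qquad\psi(\bs x')=\tilde{\bmu}\cdot\Pi(\bs x')+\bs w(\bs u)\cdot\bs u,\qquad\bs u=\bs x'-\Pi(\bs x').
\end{equation}

Suppose that $\mathcal{E}$ holds, that $\bs z\in\mathcal{B}$, and that $\bs x'=y\bmu+\bs z+\bs v$ with $\norm{\bs v}\le\varepsilon$.
Since $\norm{\bs u}$ is the distance from $\bs x'$ to $\mathcal{B}$,
\[
\norm{\bs u}\le\norm{\bs x'-\bs z}\le\norm{\bmu}+\varepsilon\le2\varepsilon\norm{\bmu}/m.
\]
This and \eqref{eq:oracle} control the second term of $\psi$.
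For the first term, $|(\tilde{\bmu}-\bmu)\cdot\Pi(\bs x')|$ is at most $2\tau k^2\sqrt{6\log N}$ when $k^2\le N$.
When $k^2>N$ it is at most $3\sqrt N\norm{\tilde{\bmu}-\bmu}_*\le36rN/\sqrt n$, by \eqref{eq:svd}.
Both quantities are at most $36r\kappa(\log N)/\sqrt n$.
Lemma~\ref{lem:basic}(a) now yields the following.

\begin{thm}\label{thm:upper}
The learner \eqref{eq:classifier} is efficient, and for every $\bmu\in\mathcal{M}_k$,
\[
\E\,\ps(\hat C;\bmu)\le\pid+\frac{460\,\varepsilon\sqrt{rk\log N}+36\,r\kappa\log N}{m\sqrt n}+\frac5N .
\]
\end{thm}

Thus $O(k\varepsilon^2\log N+\kappa^2\log^2N)$ samples suffice, and $\kappa$ no longer multiplies $\varepsilon^2$.
When $\varepsilon^2\le\kappa$ we use the linear classifier with weights $\tilde{\bmu}$ instead.

\paragraph{Matching Lower Bounds}
The computational lower bounds use the planted clique conjecture in its weak form, which only excludes tests with vanishing error.

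\begin{conj}[Planted clique]\label{conj:pc}
Fix $0<\lambda<1/2$.
Consider a uniformly random graph on $V$ vertices, and the same graph with a clique added on a uniformly random set of $\lfloor V^\lambda\rfloor$ vertices.
No randomized polynomial-time test distinguishes the two with both error probabilities tending to zero as $V\to\infty$.
\end{conj}

We collect the upper bounds above, and the lower bounds proved in Appendices~\ref{app:info} and~\ref{app:comp}, in our main theorem.

\begin{thm}\label{thm:main}
Let $k=\lceil N^\beta\rceil$ and $\varepsilon=\eta N^\gamma$, for constants $0<\beta<1$, $0<\gamma\le1$ and $\eta>0$. Put
\[
n_{opt}=k\varepsilon^2,\qquad n_{lin}=\kappa\varepsilon^2,\qquad n_{eff}=k\varepsilon^2+\kappa\min(\varepsilon^2,\kappa).
\]
The following hold on $\mathcal{M}_k$, with implied constants independent of $N$.
\begin{itemize}
\item[(a)] The smallest sample size at which some learner succeeds is $\Theta(n_{opt}\log N)$.
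This order is attained by a linear learner.
If $k\varepsilon^2\ge\kappa^2\log N$, and in particular if $\varepsilon=\eta\sqrt d$, it is also attained by the efficient learner \eqref{eq:classifier}.
\item[(b)] An efficient linear learner succeeds with $O(n_{lin}\log N)$ samples.
Under Conjecture~\ref{conj:pc}, none succeeds with $O(n_{lin}N^{-c})$ samples, for any $c>0$.
\item[(c)] An efficient learner succeeds with $O(n_{eff}\log^2N)$ samples.
Under Conjecture~\ref{conj:pc}, none succeeds with $O(n_{eff}N^{-c})$ samples, for any $c>0$.
\end{itemize}
\end{thm}

The lower bounds hold even for $\delta=0$, and for $\bar p$ arbitrarily close to $1/2$.
So below these sample sizes the learners in question cannot guarantee any fixed advantage over guessing.
Appendix~\ref{app:tensor} proves a similar separation for signals that are low-rank tensors, with no sparsity assumption.

\section{Case Study and Analysis of the Defense}\label{sec:case}

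\subsection{Sample Sizes for a Signal on $d^{1/4}$ Rows and Columns}

The ratio $n_{lin}/n_{opt}=\min(k,N/k)$ is largest at $k=\sqrt N=d^{1/4}$.
Table~\ref{tab:rates} evaluates Theorem~\ref{thm:main} at this value.

\begin{table}[htbp]
\centering
\begin{tabular}{lcccc}
\toprule
Perturbation amount $\varepsilon$ & $d^{1/8}$ & $d^{1/4}$ & $d^{3/8}$ & $d^{1/2}$\\
\midrule
Unlimited time, linear or not & $d^{1/2}$ & $d^{3/4}$ & $d$ & $d^{5/4}$\\
Efficient & $d^{3/4}$ & $d$ & $d$ & $d^{5/4}$\\
Efficient and linear & $d^{3/4}$ & $d$ & $d^{5/4}$ & $d^{3/2}$\\
\bottomrule
\end{tabular}
\caption{Sample sizes for $k=d^{1/4}$, up to factors $d^{o(1)}$. Lower bounds that exceed the first row assume Conjecture~\ref{conj:pc}.}\label{tab:rates}
\end{table}

For every $k$ in Theorem~\ref{thm:main} there are three ranges.
When $\varepsilon^2\le\kappa$, linear learners have the best exponent among efficient learners.
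When $\kappa\le\varepsilon^2\le\kappa^2/k$, the quantity $n_{eff}$ stays of order $\kappa^2$, so a stronger attacker costs essentially no extra data.
When $\varepsilon^2\ge\kappa^2/k$, efficient nonlinear learners have the information-theoretic exponent, and efficient linear learners remain a factor $\kappa/k$ behind.

\subsection{Defending Against an Attack Along a Faint Signal}\label{sec:faint}

The signal used in the lower bounds gives an informal picture of these ranges.
Let $\bmu=m\bs e+s\bs J$, where $\bs e$ is a single pixel and $\bs J$ is the indicator of an unknown block with about $k\le\sqrt N$ rows and columns.
Choose $s$ so that $\norm{s\bs J}$ is of order $1/\varepsilon$.
On clean data the block hardly matters, and reading the single pixel is nearly optimal.
But the perturbation
\[
\bs v=y\Big(\frac{m^2}{s\norm{\bs J}^2}\,\bs J-m\bs e\Big)
\]
is orthogonal to $\bmu$, has norm of order $\varepsilon$, and erases that pixel's signal.

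A linear learner must locate the block during training.
When $n\ll k^2\varepsilon^2$, each entry of the block is below the noise level of $\bs Y$, and the task resembles finding a planted clique.
The attack, however, adds about $\varepsilon/k$ to each pixel of the block.
For $\varepsilon\ll k$ this is hidden in the noise of the test point, and no efficient classifier can use it.
For much larger $\varepsilon$ it reveals the block, and the training data only have to confirm it.

The attacker may try to hide the block among decoys spread evenly over $K\gg k$ rows and columns.
This multiplies our bound on the SVD error by $\sqrt{K/k}$.
It also divides the norm of the perturbation on the true rows by $\sqrt{K/k}$.
Theorem~\ref{thm:oracle} shows that the two effects offset each other for every choice of decoys.

\section{Discussions and Conclusions}\label{sec:dis}

We have shown that a learned classifier may need to be nonlinear for a purely computational reason, although the ideal classifier is linear.
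We now place this among earlier results.

For two Gaussian classes and norm-bounded perturbations, previous work supports linear classifiers.
\citet{Bhagoji} and \citet{Dobriban} prove that they are optimal when the parameters are known.
\citet{Schmidt} show that they have nearly optimal sample complexity in a Gaussian model, and \citet{Dan} give an efficient linear learner with minimax excess risk.
\citet{Schmidt} also show that a nonlinearity helps in a Bernoulli model, and \citet{MHS19} construct classes that can be learned robustly only with predictors from outside the class.
Those two separations are statistical.
By Theorem~\ref{thm:main}(a), ours disappears when running time is unlimited.
It is closer in kind to the dependence of efficient learning on the form of the hypothesis, which goes back to \citet{PV}.

\citet{Bubeck} and \citet{Degwekar} construct problems in which robust learning is statistically easy but computationally hard for classifiers of any form.
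Theorem~\ref{thm:main} exhibits such a gap in sample size for two spherical Gaussians, and shows that it closes when the attacker becomes strong enough.

The computational gaps for sparse submatrices and for low-rank tensors are due to \citet{MaWu}, \citet{BBH} and \citet{ZhangXia}, among others.
The conversion of graph edges into Gaussian variables and the splitting of one Gaussian array into many, used in Appendix~\ref{app:comp}, come from that line of work.
Given Lemma~\ref{lem:basic}, the lower bound in Theorem~\ref{thm:main}(b) is an adaptation of it.
Part (c) additionally simulates the attacked test point.
On the algorithmic side, the inequality behind the shrinking step and the use of sorted blocks are familiar from compressed sensing \citep{CRT}.
\citet{RM} analyze tensor unfolding and show that side information can make tensor estimation tractable.
To our knowledge, Theorems~\ref{thm:oracle} and~\ref{thm:tensor} are the first to show that these estimation gaps vanish for uniformly accurate inner products.
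They need no lower bound on the singular values of the signal and no assumption on the query.

The idea that attacks carry useful information appears in \citet{Gluch} and \citet{MHS21}, where the learner receives many labeled adversarial examples.
Our classifier is trained on clean data and sees one unlabeled input.
It is an adaptive test-time defense in the sense of \citet{Croce}, who found little empirical benefit in the defenses of this type that they evaluated.
The present model is one in which the benefit can be proved.

Our analysis assumes isotropic noise with known variance and center.
The computational lower bounds are conditional, and they match the upper bounds only in the exponent.
For tensors we treat order three and $\varepsilon$ of order $\sqrt d$.
For plain sparsity, the knowledge used by \citet{ShiDing}, thresholding already estimates the signal well and no separation of this kind is to be expected.
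It would be interesting to know which other kinds of knowledge admit an efficient bound like \eqref{eq:oracle}.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

\begin{proof}
{\bf (a)}
On the stated event, every $\bs v\in D_{\varepsilon,\delta}$ satisfies
\[
y\psi(\bs x+\bs v)\ge\norm{\bmu}\big(\norm{\bmu}+y\bmu_0\cdot\bs z-\delta-t\big).
\]
Since $y\bmu_0\cdot\bs z$ is standard Gaussian, the right side is nonpositive with probability $\Phi(\delta-\norm{\bmu}+t)\le\pid+t$.

\noindent{\bf (b)}
Let $\xi=\norm{\bs w-\bmu}/\norm{\bmu}$.
If $\xi\ge1$ the bound exceeds one.
Otherwise the angle $\theta$ is acute, with $\sin\theta\le\xi$ and $\cos\theta\ge1-\xi$.
Every $\bs v\in D_{\varepsilon,\delta}$ has $|\bs w\cdot\bs v|/\norm{\bs w}\le\delta+\varepsilon\xi$, while $y\bs w\cdot\bs x/\norm{\bs w}\sim\Nor(\norm{\bmu}\cos\theta,1)$.
Hence
\[
\ps\le\Phi\big(\delta-\norm{\bmu}+(\norm{\bmu}+\varepsilon)\xi\big)\le\pid+2\varepsilon\norm{\bs w-\bmu}/m .
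\]

\noindent{\bf (c)}
If $\bs w=\bs 0$ the classifier is constant.
Otherwise write $\bs w/\norm{\bs w}=\cos\theta\,\bmu_0+\sin\theta\,\bs n_0$, where $\bs n_0$ is a unit vector orthogonal to $\bmu_0$.
The perturbation $\bs v=-y\norm{\bmu}\cot\theta\,\bs n_0$ lies in $D_{\varepsilon,0}$.
It gives $\bs w\cdot(\bs x+\bs v)=\bs w\cdot\bs z$, which is independent of $y$.

\noindent{\bf (d)}
Let $\bs a=2M^2(\bmu-\bmu')/\norm{\bmu-\bmu'}^2$.
Then $\norm{\bs a}\le\varepsilon$, $\bs a\cdot\bmu=M^2$ and $\bs a\cdot\bmu'=-M^2$.
So $\bs a-\bmu$ is the component of $\bs a$ orthogonal to $\bmu$, and $y(\bs a-\bmu)$ is an allowed perturbation under $\bmu$.
It turns the test point into $y\bs a+\bs z$.
Likewise $y(-\bs a-\bmu')$ is allowed under $\bmu'$ and turns the test point into $-y\bs a+\bs z$.
Replacing $y$ by $-y$ in the second term shows that
\[
pr[C(y\bs a+\bs z)\ne y]+pr[C(-y\bs a+\bs z)\ne y]=1.\qedhere
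\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rect}}\label{app:rect}

\begin{proof}
Both sides of $H_j$ are shorter than $2^{j+1}$, and $\bs X=\bmu_{H_j}$ has rank at most $r$.
By \eqref{eq:event} and \eqref{eq:svd},
\[
\norm{\bs A-\bs X}\le2\sqrt{2r}\cdot\tau\sqrt{2^{j+1}}=\Delta_j .
\]
So $\bs X$ is feasible in the shrinking step.
Write the minimizer as $\bs X+\bs h$.
Then $\norm{\bs h}\le2\Delta_j$.
Let $S$ be the set of nonzero rows of $\bs X$, so that $|S|\le k_j$.
With subscripts denoting rows, minimality gives
\[
\sum_{i\in S}\norm{\bs X_i}\ge\sum_i\norm{\bs X_i+\bs h_i}\ge\sum_{i\in S}\big(\norm{\bs X_i}-\norm{\bs h_i}\big)+\sum_{i\notin S}\norm{\bs h_i}.
\]
Therefore
\[
\sum_i\norm{\bs h_i}\le2\sum_{i\in S}\norm{\bs h_i}\le2\sqrt{k_j}\norm{\bs h}\le4\sqrt{k_j}\,\Delta_j .
\]
Each row of $\bs u$ in $R_j$ has norm at most $\rho_{2^j}$.
Thus $|\bs h\cdot\bs u_{H_j}|\le4\sqrt{k_j}\,\Delta_j\rho_{2^j}$, which is the claim.
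Both sides of $V_j$ are also shorter than $2^{j+1}$, so the same proof applies to its columns.
\end{proof}

\subsection{Lower Bound for All Learners}\label{app:info}

In this subsection and the next, signals are arrays with $q\in\{2,3\}$ indices, each ranging over $\{1,\dots,N\}$.
The main text uses $q=2$.
Let $\bs e$ be the array with a one in position $(1,\dots,1)$ and zeros elsewhere.
We allow $\varepsilon=\eta N^\gamma$ for any constants $\eta,\gamma>0$.

\begin{lem}\label{lem:info}
Let $K=K(N)\to\infty$ be an integer with $K\le(N-1)/8$.
Suppose that $\mathcal{M}$ contains every array of norm at least $m$ supported on $K+1$ positions of the form $(1,\dots,1,i)$.
Then every learner that succeeds on $\mathcal{M}$ has $n=\Omega(\varepsilon^2K\log(N/K))$.
\end{lem}

\begin{proof}
A uniformly random $K$-subset of $\{2,\dots,N\}$ shares at least $K/2$ elements with a given one with probability at most $2^K(K/(N-1))^{K/2}$.
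Greedy selection therefore gives a family $\mathcal{F}$ of $K$-subsets, with pairwise intersections smaller than $K/2$, such that
\[
\log|\mathcal{F}|\ge\frac K2\log\frac{N-1}{4K}=\Omega\big(K\log(N/K)\big).
\]
For $S\in\mathcal{F}$, obtain $\bmu_S$ from $m\bs e$ by adding $4m^2/(\varepsilon\sqrt K)$ at the positions $(1,\dots,1,i)$ with $i\in S$.
These signals have the same length $M$, and $M^2=m^2+16m^4/\varepsilon^2\le2m^2$ for large $N$.
Their pairwise distances are at least $4m^2/\varepsilon\ge2M^2/\varepsilon$.
By Lemma~\ref{lem:basic}(d), each classifier has rate below $1/2$ for at most one $S$.

Draw $S$ uniformly from $\mathcal{F}$.
The law of the training data under $\bmu_S$ has Kullback--Leibler divergence $8nm^4/\varepsilon^2$ from its law under $m\bs e$.
This bounds the mutual information between $S$ and the data.
Whenever $\ps(\hat C;\bmu_S)<1/2$, the classifier identifies $S$.
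By Fano's inequality,
\[
pr\big[\ps(\hat C;\bmu_S)<1/2\big]\le\frac{8nm^4/\varepsilon^2+\log2}{\log|\mathcal{F}|}.
\]
For a successful learner the left side is at least $1-2\bar p>0$, by Markov's inequality.
Since $\log|\mathcal{F}|\to\infty$, the claim follows.
\end{proof}

The arrays in the lemma have rank one.
Taking $K=k-1$ proves the lower bound in Theorem~\ref{thm:main}(a).

\subsection{Lower Bounds for Efficient Learners}\label{app:comp}

For $q=3$ we use the hypergraphic planted clique conjecture \citep{ZhangXia,LuoZhang}, again in its weak form.
This is Conjecture~\ref{conj:pc} with $3$-uniform hypergraphs in place of graphs.
A \emph{block} is the indicator of a product $S_1\times\dots\times S_q$ of subsets of $\{2,\dots,N\}$, and its sides are the numbers $|S_i|$.

\begin{lem}\label{lem:comp}
Fix $0<\lambda<1/2$ and $c>0$, and assume the planted clique conjecture for $q$-uniform hypergraphs.
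Suppose that, for large $N$, the set $\mathcal{M}$ contains $m\bs e+s\bs J$ for all $s\ge0$ and all blocks $\bs J$ with sides at most $N^\lambda$.
Then:
\begin{itemize}
\item[(A)] no efficient linear learner succeeds on $\mathcal{M}$ with $n=O(\varepsilon^2N^{q\lambda-c})$;
\item[(B)] no efficient learner succeeds on $\mathcal{M}$ with $n=O(\min(\varepsilon^2,N^{q\lambda})N^{q\lambda-c})$.
\end{itemize}
\end{lem}

\begin{proof}
We may assume $c<q\lambda$.
We turn a successful learner into a test for a planted clique.
Given a hypergraph on $V$ vertices, put
\[
N=\lfloor V/q\rfloor+1,\qquad\ell=V^\lambda/q,\qquad\Lambda=\ell^q=\Theta(N^{q\lambda}),\qquad a=1/\log N,\qquad L=\lceil\log N\rceil .
\]
Fix $q$ disjoint groups of $N-1$ vertices, each indexed by $\{2,\dots,N\}$.
The edges with one vertex in each group form an array of bits.
Without a clique the bits are independent and fair, and we put $\bs J=\bs 0$.
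With a clique, the bits equal one on a block $\bs J$ and are independent and fair elsewhere.
Each side of $\bs J$ is hypergeometric with mean $\ell+O(1)$.
By Chebyshev's inequality, all sides are within $\ell^{2/3}$ of $\ell$ with probability $1-o(1)$.
We condition on a clique with this property.
Then the sides are at most $N^\lambda$ for large $N$, and $\norm{\bs J}^2=(1+o(1))\Lambda$.

\noindent{\bf From bits to Gaussian arrays.}
Let $\varphi$ be the standard Gaussian density.
Let $f_1$ be the density of $\Nor(a,1)$ conditioned on being at most $1/(2a)$.
For large $N$,
\[
f_1/\varphi\le e^{1/2}\big/\Phi\big(1/(2a)-a\big)\le2,
\]
so $f_0=2\varphi-f_1$ is also a density.
Replace each bit $i$ by an independent sample from $f_i$, and fill the remaining positions of the $N^q$ array with standard Gaussians.
Both densities are at most $2\varphi$, so rejection sampling with $N$ trials per entry fails with total probability $o(1)$.
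A fair bit becomes exactly $\Nor(0,1)$.
A bit equal to one becomes $\Nor(a,1)$ up to total variation $\Phi(a-1/(2a))=o(N^{-q})$.
Up to total variation $o(1)$, we therefore hold an array $\bs G\sim\Nor(a\bs J,\bs I)$.

Next let $\bs t=(t_1,\dots,t_T)$ satisfy $\norm{\bs t}\le a$.
Independently for each position of the array, draw a vector from $\Nor(\bs 0,\bs I_T-\bs t\bs t^\top/a^2)$, and let $\bs\Xi_i$ be the array of $i$-th coordinates.
A covariance computation shows that the arrays $(t_i/a)\bs G+\bs\Xi_i$ are independent with laws $\Nor(t_i\bs J,\bs I)$.
We call them copies with amplitudes $t_i$.

\noindent{\bf The training data.}
Let $\varepsilon_0=\varepsilon$ in case (A), and $\varepsilon_0^2=\min(\varepsilon^2,\Lambda N^{-c/2})$ in case (B).
In both cases $\varepsilon_0\to\infty$ and $n=O(\varepsilon_0^2\Lambda N^{-c/2})$.
Put
\[
s=\frac{4m^2}{\varepsilon_0\sqrt\Lambda},\qquad\bmu=m\bs e+s\bs J .
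\]
Then $ns^2=O(N^{-c/2})$.
With a clique, $\norm{s\bs J}=(4+o(1))m^2/\varepsilon_0$ and $\norm{\bmu}=m+o(1)$.
If $\bs G'$ is a copy with amplitude $s$ and $y$ is a fresh random sign, then $y(m\bs e+\bs G')$ with label $y$ is a clean data point for $\bmu$.
We form $L$ independent training sets in this way and run the learner on each.
The squared amplitudes used so far sum to $Lns^2=o(a^2)$.

\noindent{\bf The test in case (A).}
Make one further copy $\bs G_0$, with amplitude $a/2$.
For each output $(\bs w,b)$, let $\bs w'=\bs w-(\bs w\cdot\bs e)\bs e$.
Declare a clique if $|\bs w'\cdot\bs G_0|>\norm{\bs w'}\log N$ in some run.
Without a clique this has probability at most $2L\Phi(-\log N)=o(1)$, because $\bs G_0$ is independent of the outputs.

With a clique, Markov's inequality shows that each run has $\ps<1/2$ with probability at least $1-2\bar p$.
So with probability $1-o(1)$ some run does.
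We claim that such a run satisfies
\begin{equation}\label{eq:corr}
|\bs w'\cdot\bs J|>\tfrac12\norm{\bs w'}\norm{\bs J}.
\end{equation}
Suppose not.
Both $\bs J$ and $\bs w'$ are orthogonal to $\bs e$, so the distance from $\bmu$ to the span of $\bs e$ and $\bs w'$ is at least $\frac{\sqrt3}2\norm{s\bs J}$.
This span contains $\bs w$.
Hence either $\bs w=\bs 0$ or
\[
\norm{\bmu}\sin\theta\ge(2\sqrt3+o(1))m^2/\varepsilon\ge\norm{\bmu}^2/\varepsilon .
\]
Lemma~\ref{lem:basic}(c) then gives $\ps\ge1/2$, a contradiction.

Consider the first run satisfying \eqref{eq:corr}.
Given the outputs, $\bs w'\cdot\bs G_0/\norm{\bs w'}$ is Gaussian with variance one and with mean of absolute value at least $a\norm{\bs J}/4$.
This is much larger than $\log N$, so the test declares a clique with probability $1-o(1)$.

\noindent{\bf The test in case (B).}
Let $s'=m^2/(s\Lambda)=\varepsilon_0/(4\sqrt\Lambda)$.
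For each run, make one further copy $\bs G_0$ with amplitude $s+s'$.
This is possible because $L(s+s')^2=O(LN^{-c/2})=o(a^2)$.
Draw a fresh sign $y$, and record whether that run's classifier assigns the label $y$ to $y\bs G_0$.
Without a clique, $y\bs G_0$ is independent of $y$, so the runs are correct independently with probability $1/2$.

With a clique, put $m'=m\norm{\bs J}^2/\Lambda=m+o(1)$ and $\bs v=y(s'\bs J-m'\bs e)$.
For large $N$,
\[
\bs v\cdot\bmu=y\big(ss'\norm{\bs J}^2-mm'\big)=0,\qquad\norm{\bs v}^2=(1+o(1))\big(\varepsilon_0^2/16+m^2\big)\le\varepsilon^2 .
\]
Thus $\bs v\in D_{\varepsilon,0}$.
The attacked test point is
\[
\bs x+\bs v=y\big((m-m')\bs e+(s+s')\bs J\big)+\bs z .
\]
Given $y$, its law is within total variation $|m-m'|=o(1)$ of the law of $y\bs G_0$.
Hence the runs are correct independently with probability at least $1-\bar p-o(1)$.
Declare a clique if the fraction of correct runs exceeds the midpoint of $1/2$ and $1-\bar p$.
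Since $L\to\infty$, both error probabilities tend to zero.

In both cases $n$ is polynomial in $N$, so the test runs in polynomial time and contradicts the conjecture.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:main}.
Take $q=2$ and $\lambda<\min(\beta,1/2)$.
The matrices $m\bs e+s\bs J$ have rank at most two and at most $1+N^\lambda\le k$ nonzero rows and columns, so they belong to $\mathcal{M}_k$.
As $\lambda$ increases to $\min(\beta,1/2)$, the exponent $2\lambda$ approaches that of $\kappa$.
Part (A) then gives the lower bound in (b).
For (c), each of the two terms of $n_{eff}$ is a power of $N$ up to constants, so one of them is $\Theta(n_{eff})$.
If it is the first, apply Theorem~\ref{thm:main}(a).
If it is the second, apply part (B).

\subsection{Input-Dependent Weights and Sample Sizes for Low-Rank Tensors}\label{app:tensor}

Now let signals be $N\times N\times N$ arrays, so that $d=N^3$.
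The unfolding $\bs X_{(i)}$ is the $N\times N^2$ matrix whose rows are indexed by the $i$-th index of $\bs X$.
Let $\mathcal{T}$ be the set of signals with $\norm{\bmu}\ge m$ whose three unfoldings have rank at most $r$.
As before, $\bs Y=\bmu+\bs W$.
We regard arrays as trilinear forms, and let $\omega$ be the maximum of $\bs W(\bs a,\bs b,\bs c)$ over unit vectors.

Given $\bs u$, write the SVD of its first unfolding as $\bs u=\sum_{i=1}^N\sigma_i\,\bs a_i\otimes\bs B_i$.
Here the vectors $\bs a_i$ are orthonormal, and so are the matrices $\bs B_i$.
Let $\bs B$ be the array with slices $\bs B_i$.
For any array $\bs X$, let $\mathcal{D}\bs X$ be the array with slices $\sigma_i\bs X(\bs a_i,\cdot,\cdot)$.
Then
\begin{equation}\label{eq:reweight}
\bs X\cdot\bs u=\mathcal{D}\bs X\cdot\bs B,\qquad\norm{\bs B_{(1)}}_{op}=1.
\end{equation}
For $i=2,3$, let $P_i$ act on the $i$-th index by projecting onto the top $r$ left singular vectors of $(\mathcal{D}\bs Y)_{(i)}$.
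The weights are $\bs w(\bs u)=P_2P_3\bs Y$, and they are computed with three SVDs.

\begin{lem}\label{lem:tensor}
For every $\bmu\in\mathcal{T}$, every $\bs W$ and every $\bs u$, we have $|\bs w(\bs u)\cdot\bs u-\bmu\cdot\bs u|\le6r^{3/2}\omega\norm{\bs u}$.
\end{lem}

\begin{proof}
For every unit vector $\bs b$,
\[
\norm{\bs b^\top(\mathcal{D}\bs W)_{(2)}}^2=\sum_i\sigma_i^2\norm{\bs W(\bs a_i,\bs b,\cdot)}^2\le\omega^2\norm{\bs u}^2 .
\]
So the second unfolding of $\mathcal{D}\bs W$ has operator norm at most $\omega\norm{\bs u}$, and the same holds for the third.
The unfoldings of $\mathcal{D}\bmu$ have rank at most $r$.
By \eqref{eq:svd},
\[
\norm{P_i\mathcal{D}\bs Y-\mathcal{D}\bmu}\le2\sqrt{2r}\,\omega\norm{\bs u},\qquad i=2,3.
\]
The maps $\mathcal{D}$, $P_2$ and $P_3$ act on different indices, so they commute.
Hence
\[
\bs h=\mathcal{D}(\bs w(\bs u)-\bmu)=P_2(P_3\mathcal{D}\bs Y-\mathcal{D}\bmu)+(I-P_2)(P_2\mathcal{D}\bs Y-\mathcal{D}\bmu).
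\]
The two terms are orthogonal, which gives $\norm{\bs h}\le4\sqrt r\,\omega\norm{\bs u}$.
All slices of $P_2P_3\mathcal{D}\bs Y$ lie in one space of dimension $r^2$, so $\bs h_{(1)}$ has rank at most $r^2+r\le2r^2$.
By \eqref{eq:reweight}, the error is $|\bs h\cdot\bs B|\le\norm{\bs h_{(1)}}_*\le\sqrt2\,r\norm{\bs h}\le6r^{3/2}\omega\norm{\bs u}$.
\end{proof}

The unit sphere has a $1/6$-net with at most $13^N$ points, and $\omega$ is at most twice the maximum of $\bs W$ over triples from the net.
A union bound gives
\[
pr\big[\omega>10\sqrt{N/n}\big]\le13^{3N}e^{-25N/2}\le e^{-N}.
\]

Let $\varepsilon=\eta\sqrt d$, and classify an input $\bs x'$ by $\sgn(\bs w(\bs x')\cdot\bs x')$.
With probability at least $1-e^{-d/2}$ we have $\norm{\bs z}\le2\sqrt d$, and then every attacked input has norm at most $\norm{\bmu}+(2+\eta)\sqrt d$.
Lemma~\ref{lem:basic}(a) applies with $t=O(\sqrt{Nd/n})$, so $O(Nd)=O(d^{4/3})$ samples suffice.
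Lemma~\ref{lem:info} with $K=\lfloor(N-1)/8\rfloor$ gives a lower bound of the same order.
Finally, we apply Lemma~\ref{lem:comp}(A) with $q=3$ and $\lambda$ close to $1/2$, noting that $\varepsilon^2N^{3/2}=\Theta(d^{3/2})$.
Together these prove the following theorem.

\begin{thm}\label{thm:tensor}
For every $\bmu\in\mathcal{T}$, with probability at least $1-e^{-N}$,
\[
|\bs w(\bs u)\cdot\bs u-\bmu\cdot\bs u|\le60\,r^{3/2}\sqrt{N/n}\,\norm{\bs u}\qquad\text{for all }\bs u.
\]
For $\varepsilon=\eta\sqrt d$, the smallest sample size at which some learner succeeds on $\mathcal{T}$ is $\Theta(d^{4/3})$, and an efficient nonlinear learner attains this order.
Under the hypergraphic planted clique conjecture, no efficient linear learner succeeds on $\mathcal{T}$ with $O(d^{3/2-c})$ samples, for any $c>0$.
\end{thm}

\end{document}
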